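# The Untruncated Dai–Liao Conjugate Gradient Method with Armijo Line Search: Nonconvex Convergence and the Threshold θ = 1/2

Claude

*Autonomous unpublished manuscript*

We study the Dai–Liao conjugate gradient method without truncation, for parameters satisfying $\theta\|y_k\|^2\le t_ks_k^Ty_k\le M\|s_k\|^2$. This class contains the Hager–Zhang and Dai–Kou formulas, and $\theta>1/4$ is known to give sufficient descent. We show that the threshold for convergence with short Armijo steps is $1/2$. The objective may be nonconvex; it has a bounded level set on which the gradient is Lipschitz. (i) If $\theta>1/2$, Armijo backtracking from a trial step size proportional to $|g_k^Td_k|/\|d_k\|^2$ finds a gradient of norm below $\varepsilon$ in $O(\varepsilon^{-4})$ iterations. For analytic objectives, the whole gradient sequence tends to zero. (ii) One more acceptance test allows arbitrarily long trial steps and gives the bound $O(\varepsilon^{-3})$. (iii) If $1/4<\theta<1/2$, the method in (i) can converge to nonstationary points of a polynomial in two variables, from an open set of starting points. The case $\theta=1/2$ is left open.

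## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n,\tag{1}$$

where $f$ is continuously differentiable with gradient $g$. A conjugate gradient (CG) method starts from $d_0=-g_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\tag{2}$$

where $g_k=g(x_k)$ and $\alpha_k>0$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Dai–Liao (DL) method [1] uses

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k-t_k\,g_{k+1}^Ts_k}{d_k^Ty_k}.\tag{3}$$

Hager and Zhang [2, 3] found that the choice

$$t_k=\theta\,\frac{\|y_k\|^2}{s_k^Ty_k}\tag{4}$$

gives, for any line search,

$$g_k^Td_k\le-\Big(1-\frac1{4\theta}\Big)\|g_k\|^2.\tag{5}$$

Their method has $\theta=2$, and the formula preferred by Dai and Kou [4] has $\theta=1$. Using (4) with some $\theta>1/4$ as a lower bound on $t_k$ is now the standard safeguard [5].

Descent does not imply convergence. With exact line searches, (3) reduces to the Polak–Ribière–Polyak (PRP) formula for every $t_k$, so Powell's nonconvex counterexamples [6] apply. Diao [7] recently gave counterexamples under arbitrary strong Wolfe constants that include the case $t_k=0$.

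The standard nonconvex theorems therefore change the direction. Following Gilbert and Nocedal [8], the papers [1, 2, 4] truncate the formula from below. Zhang and Zhou [9] treat the Armijo search through a cautious variant of the Hager–Zhang method. Restart tests give $O(\varepsilon^{-2})$ complexity [10].

For PRP, Grippo and Lucidi [11] showed that a line search alone can secure convergence, because a short step makes the PRP coefficient small. This argument does not apply to (3). Its denominator shrinks with the step, and on a nonconvex function the coefficient can be arbitrarily large and of either sign, however short the step is.

Lu, Li and Pham [12] sought the corresponding theorem for the untruncated DL method, combining the safeguard $\theta>1/4$ with the modified Wolfe–Powell search of [13]. Their analysis assumes that $t_k$ stays bounded, which imposes the convexity-type inequality $\|y_k\|^2\le Cs_k^Ty_k$ on the iterates. It also needs steps that tend to zero while satisfying a curvature condition. These last two requirements can conflict: if $f$ is affine on the first unit of length of the search ray, a curvature condition forces $\|s_k\|>1$, however small the slope.

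We prove that both the curvature condition and the bound on $\|y_k\|^2/s_k^Ty_k$ can be dropped when $\theta>1/2$. In particular, the Hager–Zhang and Dai–Kou formulas converge globally without truncation under a monotone backtracking search, with polynomial complexity. We also prove that $1/2$ cannot be lowered for this search. To our knowledge, these results are new.

Three ingredients come from earlier work. Dai and Yuan [14] analyzed CG methods through a recurrence for $(g_k^Td_k)^2/\|d_k\|^2$. Gilbert and Nocedal [8] used the fact that a bounded path cannot be both long and nearly straight. Grippo and Lucidi [11] tested the next direction inside the line search. The new ingredient is Theorem 1, which bounds the relative loss of slope by the square of the step length and shows that turning increases the slope.

Section 2 proves this inequality and states the algorithm. Section 3 establishes convergence and complexity. Section 4 gives the counterexample, and Section 5 concludes.

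## 2. The DL Method and a Slope Inequality

We allow any parameters such that, for constants $\theta>1/4$ and $M>0$,

$$\theta\|y_k\|^2\le t_k\,s_k^Ty_k\le M\|s_k\|^2\qquad\text{whenever } s_k^Ty_k\ne0.\tag{6}$$

The sign of $s_k^Ty_k$ is unrestricted. If $s_k^Ty_k=0$, then (3) is undefined and we put $\beta_{k+1}=0$.

When $\|y_k\|\le L\|s_k\|$, the choice (4) satisfies (6) with $M=\theta L^2$. Any candidate with $|\hat t_k|\le H$, such as a clipped formula using function values, is also admitted through

$$t_k=\frac{\max\{\hat t_k\,s_k^Ty_k,\ \theta\|y_k\|^2\}}{s_k^Ty_k},\qquad M=\max\{HL,\theta L^2\}.$$

For $s_k^Ty_k>0$, this is the safeguard used in [12].

Define

$$u_k=\frac{d_k}{\|d_k\|},\qquad p_k=-g_k^Tu_k,\qquad \lambda_k=\|s_k\|,\tag{7}$$

and let $\psi_k\in[0,\pi]$ be the angle between $u_k$ and $u_{k+1}$. We call $p_k$ the slope. The next theorem makes no assumption on $f$ or on the line search.

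**Theorem 1.** *Let $\theta>1/2$, $\mu=\frac34\cdot\frac{2\theta-1}{2\theta+1}$ and $b=\mu/4$. Suppose that $p_k>0$, $\alpha_k>0$, $g_{k+1}\ne0$, and the left inequality of (6) holds. Then either $p_{k+1}>\|g_{k+1}\|/2$, or*

$$p_k+b\max\big\{p_{k+1}\|u_{k+1}-u_k\|,\ \|g_{k+1}\|\sin\psi_k\big\}\le\Big(1+\frac{2t_ks_k^Ty_k}{\mu^2\|g_{k+1}\|^2}\Big)p_{k+1}.\tag{8}$$

*Proof.* Drop the index $k$ and write $+$ for $k+1$. Set

$$G=\|g_+\|,\qquad a=-g_+^Tu,\qquad q=u^Ty=p-a,\qquad B=\beta_+\|d\|,$$

so that $d_+=-g_++Bu$. If $B=0$, then $p_+=G$ and we are done. Otherwise $q\neq0$, and with $T=t\,s^Ty$, formula (3) reads

$$B=\frac{g_+^Ty}{q}+\frac{Ta}{q^2}.\tag{9}$$

With $z=\|y\|\,|a/q|$, we get

$$aB\ge-Gz+\theta z^2\ge-\frac{G^2}{4\theta}.\tag{10}$$

Since $-g_+^Td_+=G^2+aB$, this proves (5), and the argument so far needs only $\theta>1/4$. Because $\theta>1/2$, inequality (10) also gives

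$$G^2+2aB\ge\frac{2\theta-1}{2\theta+1}\big(G^2+2|aB|\big)>0.\tag{11}$$

In particular, $\|d_+\|^2=G^2+2aB+B^2\ge B^2$.

Expanding $p_+^2=(G^2+aB)^2/\|d_+\|^2$ yields

$$p_+^2-a^2=\frac{(G^2-a^2)(G^2+2aB)}{\|d_+\|^2},\qquad G^2-p_+^2=\frac{(G^2-a^2)B^2}{\|d_+\|^2}.$$

Assume now that $p_+\le G/2$, and put $\kappa=G^2/|B|$. These identities and (11) imply

$$p_+^2-a^2=(G^2-p_+^2)\,\frac{G^2+2aB}{B^2}\ge\mu\,(\kappa^2+2|a|\kappa).$$

As $0<\mu<1$, it follows that

$$p_+\ge|a|+\mu\kappa.\tag{12}$$

Next we bound $q$, the slope lost along the step. Put $e=\sqrt{2T}/G$. Since $\|y\|^2\le2T$, formula (9) gives

$$\frac1\kappa\le\frac e{|q|}+\frac{|a|e^2}{q^2},\qquad\text{that is,}\qquad q^2\le\kappa e|q|+\kappa|a|e^2.$$

By the arithmetic–geometric mean inequality and (12),

$$|q|\le\kappa e+e\sqrt{\kappa|a|}\le\frac\mu2\kappa+\frac{e^2}{\mu}(\kappa+|a|)\le\frac\mu2\kappa+\frac{e^2}{\mu^2}\,p_+.$$

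Let $a^-=\max\{-a,0\}$. Then $p+2a^-=|a|+q$, so another use of (12) gives

$$p+2a^-+\frac\mu2\kappa\le\Big(1+\frac{e^2}{\mu^2}\Big)p_+.\tag{13}$$

It remains to estimate the turning. The component of $d_+$ orthogonal to $u$ has norm at most $G$, and $\|d_+\|\ge|B|$. Hence $G\sin\psi\le\kappa$.

If $u^Tu_+\ge0$, then $p_+\|u_+-u\|\le\sqrt2\,p_+\sin\psi\le\kappa$. If $u^Tu_+<0$, then $a+B=u^Td_+<0$, so $aB>0$ is possible only when $a<0$. In this case

$$p_+\le\frac{G^2+aB}{|B|}\le\kappa+a^-.$$

In both cases the maximum in (8) is at most $2(\kappa+a^-)$, and (8) follows from (13). □

We consider two versions of backtracking.

> **Algorithm 1** (untruncated DL method).
>
> *Step 0.* Choose $x_0$, $\delta,\rho\in(0,1)$ and $\underline\tau>0$. For the *plain* version, choose $\bar\tau\ge\underline\tau$. For the *guarded* version, choose $\omega\in(0,1/2]$ and $\nu>0$. Set $d_0=-g_0$ and $k=0$.
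>
> *Step 1.* If $g_k=0$, stop.
>
> *Step 2.* Choose $\tau_k\ge\underline\tau$, with $\tau_k\le\bar\tau$ in the plain version. Try $\alpha_k=\rho^j\tau_k|g_k^Td_k|/\|d_k\|^2$ for $j=0,1,\ldots$ The plain version accepts the first trial with
> $$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k.\tag{14}$$
> The guarded version accepts the first trial that satisfies (14) and, unless $g_{k+1}=0$,
> $$p_{k+1}\ge\omega\|g_{k+1}\|\qquad\text{or}\qquad\lambda_k\le\nu p_k\|g_{k+1}\|.\tag{15}$$
> Here $x_{k+1}$ and $d_{k+1}$ are computed from (2) and (3), with $t_k$ satisfying (6) at each trial that passes (14).
>
> *Step 3.* Keep the accepted $x_{k+1}$ and $d_{k+1}$, increase $k$ by one, and return to Step 1.

## 3. Convergence Analysis

**Assumption 1.** (i) The level set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded. (ii) There is $L>0$ such that $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\Omega$.

Throughout this section, Assumption 1 holds, $g_0\ne0$, and (6) holds with $\theta>1/2$. Set

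$$R=\operatorname{diam}\Omega,\qquad\Delta=f(x_0)-\min f,\qquad K=\frac{2M}{\mu^2},\qquad\eta=\frac b{KR}.$$

By (6), the factor on the right of (8) is at most $1+K\lambda_k^2/\|g_{k+1}\|^2$. Condition (14) says that

$$f(x_k)-f(x_{k+1})\ge\delta p_k\lambda_k.\tag{16}$$

**Lemma 1.** *Step 2 of Algorithm 1 terminates. With $c=\min\{\underline\tau,\rho(1-\delta)/(2L)\}$, the accepted step satisfies $\lambda_k\ge cp_k$ in the plain version, and $\lambda_k\ge\min\{c,\rho\nu\|g_k\|/2\}\,p_k$ in the guarded version.*

*Proof.* By (5), $p_k>0$. Let $[0,\bar\lambda]$ be the largest interval on which $f(x_k+\lambda u_k)\le f(x_k)$. The corresponding segment lies in $\Omega$, so on this interval

$$f(x_k+\lambda u_k)\le f(x_k)-p_k\lambda+\tfrac12L\lambda^2.$$

At $\bar\lambda>0$ the left side equals $f(x_k)$, whence $\bar\lambda\ge2p_k/L$.

Thus every trial length $\lambda\le(1-\delta)p_k/(2L)$ satisfies (14) and gives $\|g_{k+1}\|\ge\|g_k\|/2$. If also $\lambda\le\nu p_k\|g_k\|/2$, it satisfies (15). The trial lengths are $\rho^j\tau_kp_k$, so the stated bounds follow. □

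The next lemma is the central estimate. A run of short steps, no matter how many, cannot reduce the slope by more than a fixed factor.

**Lemma 2.** *Let $m\le l$ and let $x_m,\ldots,x_l\in\Omega$ be iterates of (2) and (3) with nonzero gradients. If*

$$p_{k+1}\le\tfrac12\|g_{k+1}\|\quad\text{and}\quad\lambda_k\le\eta\|g_{k+1}\|^2\qquad(m\le k<l),$$

*then $p_l\ge p_m/2$.*

*Proof.* Divide (8) by $p_{k+1}$ and use $\ln z\le z-1$ to obtain

$$\ln\frac{p_k}{p_{k+1}}\le\frac{K\lambda_k^2}{\|g_{k+1}\|^2}-b\|u_{k+1}-u_k\|\le b\Big(\frac{\lambda_k}R-\|u_{k+1}-u_k\|\Big).\tag{17}$$

We now use a polygonal form of Fáry's inequality between length and total curvature. Since $\lambda_k=u_k^T(x_{k+1}-x_k)$, summation by parts gives

$$\sum_{k=m}^{l-1}\lambda_k=u_l^T(x_l-x_m)-\sum_{k=m}^{l-1}(u_{k+1}-u_k)^T(x_{k+1}-x_m)\le R+R\sum_{k=m}^{l-1}\|u_{k+1}-u_k\|.$$

Summing (17) therefore yields $\ln(p_m/p_l)\le b<\ln2$. □

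**Lemma 3.** *Let $x_k\in\Omega$ and $\|g_k\|\ge\varepsilon$ for $0\le k\le N$, and let $0<\bar p\le\varepsilon/2$. Suppose that every $k<N$ with $p_{k+1}<\bar p$ satisfies*

$$\lambda_k\le\eta\,\frac{p_k}{\bar p}\,\|g_{k+1}\|^2.\tag{18}$$

*Then $p_k\ge\bar p/4$ for $0\le k\le N$.*

*Proof.* Let $l\le N$ and $p_l<\bar p$. Since $p_0=\|g_0\|>\bar p$, there is $m$ with $1\le m\le l$ such that $p_{m-1}\ge\bar p$ and $p_m,\ldots,p_l<\bar p$. From (8), (18) and $\lambda_{m-1}\le R$,

$$p_{m-1}\le\Big(1+b\,\frac{p_{m-1}}{\bar p}\Big)p_m,\qquad\text{so}\qquad\frac1{p_m}\le\frac1{p_{m-1}}+\frac b{\bar p}\le\frac2{\bar p}.$$

For $m\le k<l$, condition (18) gives $\lambda_k\le\eta\|g_{k+1}\|^2$. Lemma 2 now yields $p_l\ge p_m/2\ge\bar p/4$. □

The first convergence theorem is not tied to a particular line search.

**Theorem 2.** *Let Assumption 1 and (6) hold with $\theta>1/2$. Consider an infinite run of (2) and (3), with nonzero gradients, that satisfies (14), $p_k\to0$ and $\|s_k\|\to0$. Every infinite run of the plain Algorithm 1 has these properties. Then*

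$$\liminf_{k\to\infty}\|g_k\|=0.\tag{19}$$

*If $f$ is not constant on any line segment of positive length in $\Omega$, then $g_k\to0$. This applies in particular when $f$ is real analytic on $\mathbb R^n$.*

*Proof.* In the plain version, Lemma 1 and (16) give $\sum p_k^2<\infty$, and $\lambda_k\le\bar\tau p_k$. So it has the stated properties.

Suppose that (19) fails. Then there are $\varepsilon>0$ and $m$ such that $\|g_k\|\ge\varepsilon$, $p_k\le\varepsilon/2$ and $\lambda_k\le\eta\varepsilon^2$ for all $k\ge m$. Lemma 2 gives $p_l\ge p_m/2>0$ for all $l\ge m$, which contradicts $p_k\to0$.

Next suppose that $\|g_m\|\ge2\varepsilon>0$ for infinitely many $m$. For each such $m$, let $l=l(m)$ be the largest index with $\|g_k\|\ge\varepsilon$ for all $m\le k\le l$. It is finite by (19), and

$$\|x_{l+1}-x_m\|\ge\varepsilon/L.\tag{20}$$

For large $m$ and $m\le k<l$, we have $p_{k+1}\le\varepsilon/2$ and $K\lambda_k^2/\varepsilon^2\le1$. Hence (8) gives

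$$p_{k+1}\ge p_k\Big(1-\frac{K\lambda_k^2}{\varepsilon^2}\Big)+\frac{b\varepsilon}2\sin\psi_k.$$

By (16), $\sum p_k\lambda_k^2\le R\Delta/\delta$. Therefore

$$\frac{b\varepsilon}2\sum_{k=m}^{l-1}\sin\psi_k\le p_l+\frac K{\varepsilon^2}\sum_{k\ge m}p_k\lambda_k^2\longrightarrow0\qquad(m\to\infty).\tag{21}$$

Let $\ell_k$ be the line $x_k+\mathbb Ru_k$. The lines $\ell_k$ and $\ell_{k+1}$ meet at $x_{k+1}$, and $\|u_ku_k^T-u_{k+1}u_{k+1}^T\|=\sin\psi_k$. The distances from a point of $\Omega$ to these two lines thus differ by at most $R\sin\psi_k$. By (21),

$$\max_{m\le j\le l}\operatorname{dist}(x_j,\ell_m)\to0.$$

Pass to a subsequence along which $x_m\to x'$ and $x_l\to x''$. By (20) and $\lambda_l\to0$, we have $x'\neq x''$. The projections of $x_m,\ldots,x_l$ onto $\ell_m$ move in increments that tend to zero uniformly, so every point of $[x',x'']$ is an accumulation point of the iterates. Thus $f$ equals $\lim f(x_k)$ on this segment, which proves the second assertion.

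Finally, an analytic function that is constant on a segment in $\Omega$ is constant on the whole line through it. This is impossible because $\Omega$ is bounded. □

**Theorem 3.** *Let Assumption 1 and (6) hold with $\theta>1/2$, and let $\varepsilon>0$. Algorithm 1 reaches an iterate with $\|g_k\|<\varepsilon$. The first such index $N_\varepsilon$ satisfies*

$$N_\varepsilon\le\frac{16\Delta}{\delta c}\max\Big\{\frac4{\varepsilon^2},\ \frac{\bar\tau^2}{\eta^2\varepsilon^4}\Big\}\tag{22}$$

*in the plain version, and*

$$N_\varepsilon\le\frac{16\Delta}{\delta\min\{\omega,\eta/\nu\}^2}\max\Big\{\frac1{c\,\varepsilon^2},\ \frac2{\rho\nu\,\varepsilon^3}\Big\}\tag{23}$$

*in the guarded version. The constants have no explicit dependence on $n$.*

*Proof.* Suppose that $\|g_k\|\ge\varepsilon$ for $0\le k\le N$.

In the plain version, take $\bar p=\min\{\varepsilon/2,\eta\varepsilon^2/\bar\tau\}$. Then $\lambda_k\le\bar\tau p_k$ implies (18) for every $k<N$. By Lemmas 1 and 3 and (16), each of the steps $0,\ldots,N$ decreases $f$ by at least $\delta c\bar p^2/16$. The total decrease is at most $\Delta$, which proves (22).

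In the guarded version, take $\bar p=\varepsilon\min\{\omega,\eta/\nu\}$. If $k<N$ and $p_{k+1}<\bar p$, then the first alternative in (15) fails. The second one therefore holds, and it implies (18) because $\nu\bar p\le\eta\|g_{k+1}\|$. Each of the steps $0,\ldots,N$ now decreases $f$ by at least $\delta\min\{c,\rho\nu\varepsilon/2\}\bar p^2/16$, which proves (23). □

**Remark 1.** By the proof of Lemma 1, the plain version uses $O(1)$ evaluations per iteration. With bounded $\tau_k$, the guarded version uses $O(\log(1/\varepsilon))$ per iteration as $\varepsilon\to0$. Neither line search needs to know $L$, $R$ or $\varepsilon$.

**Remark 2.** The first trial in the guarded version may be any Wolfe step with constants $\delta<\sigma<1$, since such a step has $\lambda_k\ge(1-\sigma)p_k/L$. If it satisfies $s_k^Ty_k\ge m_0\|s_k\|^2$ with $m_0>0$, then (5) and (9) give

$$p_{k+1}\ge\frac{\|g_{k+1}\|}{2\,(1+L/m_0+M/m_0^2)}.$$

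So on a uniformly convex function, with $\omega$ sufficiently small, the guard never intervenes and the usual Wolfe iterates are reproduced.

**Remark 3.** In impulse noise removal, one minimizes a sum of terms $\varphi(x_i-x_j)$ over neighbouring pixels, with the clean pixels held fixed. Take $\varphi(z)=\sqrt{z^2+c_0}$ or the nonconvex $\varphi(z)=\ln(1+z^2/c_0)$, where $c_0>0$. If at least one pixel is clean, the objective is analytic and has bounded level sets. For the plain version with $\theta>1/2$, Theorem 2 then gives $g_k\to0$ unless the method stops at a stationary point.

## 4. Failure below the Threshold

In this section $1/4<\theta<1/2$ and $t_k$ is given by (4). All directions still satisfy (5). We show that the iterates can nevertheless be trapped near an inflection point of a level curve, where they zigzag with geometrically shrinking steps.

Define

$$\Lambda(\chi)=\frac{\chi^2}{\chi-\theta}-1,\qquad\text{so that}\qquad\Lambda'(\chi)=\frac{\chi(\chi-2\theta)}{(\chi-\theta)^2}.$$

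Let $\bar\chi=1+\sqrt{1-2\theta}<2$. On $[2\theta,\bar\chi]$, the function $\Lambda$ increases from $4\theta-1\in(0,1)$ to $1$. The expression $2(2-\chi)\Lambda'(\chi)-(1-\Lambda(\chi))$ is negative at $2\theta$ and positive at $\bar\chi$. Let $\chi_*$ be a zero between them, and set

$$\Lambda_*=\Lambda(\chi_*),\qquad h=-(2-\chi_*)\frac{1+\Lambda_*}{1-\Lambda_*}<0,\qquad\Phi(\chi)=2-h+\frac{2+h-\chi}{\Lambda(\chi)}.$$

Substitution gives

$$\Phi(\chi_*)=\chi_*,\qquad\Phi'(\chi_*)=\frac1{\Lambda_*}\Big(\frac{2(2-\chi_*)\Lambda'(\chi_*)}{1-\Lambda_*}-1\Big)=0.$$

Hence there are a compact interval $I\subset(2\theta,\bar\chi)$ centred at $\chi_*$ and a number $\gamma<1$ such that

$$\Phi(I)\subset\operatorname{int}I,\qquad\Lambda(I)\subset(0,\gamma).\tag{24}$$

Write $x=(\xi,\zeta)\in\mathbb R^2$, let $e_1,e_2$ be the coordinate vectors, and put

$$F(\xi,\zeta)=\zeta+\xi\zeta+\tfrac h3\,\xi^3.$$

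All $C^3$ norms below are taken on the closed unit disc.

For an objective $\tilde F$, describe the state of the method by the iterate $x$ and a unit vector $u$ parallel to the search direction. In this section $u$ may have either orientation. Set

$$P=\nabla\tilde F(x)^Tu,\qquad Q=u^T\nabla^2\tilde F(x)u,\qquad\chi=\frac QP-h.$$

When $\tau_k=1$, the first trial step is $s=-Pu$.

**Lemma 4.** *For each $\delta\in(0,1)$, there is $r\in(0,1-\gamma)$ with the following property. Suppose that $\|\tilde F-F\|_{C^3}<r$ and that the plain Algorithm 1, with $\tau_k\equiv1$, is in a state satisfying*

$$P>0,\qquad\chi\in\operatorname{int}I,\qquad V:=\|x\|+\|u-e_1\|+\frac{4|P|}{1-\gamma}<r.\tag{25}$$

*Then every subsequent first trial is accepted, the iterates converge to a nonstationary point of $\tilde F$, and their first coordinates never exceed that of $x$.*

*Proof.* Consider any state with $P\ne0$ and $\chi\in I$. Let $o(1)$ denote scalars or vectors that tend to zero, uniformly in $\chi\in I$, as $\|x\|+\|u-e_1\|+\|\tilde F-F\|_{C^3}\to0$. We have

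$$\nabla F(0)=e_2,\qquad\nabla^2F(0)e_1=e_2,\qquad\partial_\xi^3F=2h.$$

Thus $P=o(1)$ and $\tilde F(x-Pu)-\tilde F(x)=-(1+o(1))P^2$. So for small $r$, the first trial $x_+=x-Pu$ passes (14). Taylor's formula gives

$$g_+=e_2+o(1),\qquad y=-P\,(e_2+o(1)),$$

$$u^Ty=-PQ+(h+o(1))P^2=-(\chi+o(1))P^2\ne0,\qquad g_+^Tu=(1+o(1))P.$$

By (3) and (4), for either orientation of $u$, we have $d_+=-g_++Bu$ with

$$B=\frac{g_+^Ty}{u^Ty}-\theta\,\frac{\|y\|^2\,g_+^Tu}{(u^Ty)^2}=\frac1P\Big(\frac1\chi-\frac\theta{\chi^2}+o(1)\Big).$$

Writing $\Lambda=\Lambda(\chi)$, this says that $1/B=(1+\Lambda+o(1))P$.

Let $u_+$ be the normalization of $u-g_+/B$, a vector of norm $1+O(P^2)$. Then

$$u_+-u=-P\big((1+\Lambda)e_2+o(1)\big),\qquad P_+=g_+^Tu_+=-(\Lambda+o(1))P.\tag{26}$$

Moreover,

$$\begin{aligned}Q_+-Q&=u_+^T\big(\nabla^2\tilde F(x_+)-\nabla^2\tilde F(x)\big)u_++(u_++u)^T\nabla^2\tilde F(x)(u_+-u)\\&=-\big(2h+2(1+\Lambda)+o(1)\big)P.\end{aligned}$$

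Since $Q=(\chi+h)P$, it follows that

$$\chi_+=\frac{\chi-h-2-2\Lambda}{-\Lambda}-h+o(1)=\Phi(\chi)+o(1).\tag{27}$$

By (24), (26) and (27), we can fix $r<1-\gamma$ so small that every state with $P\neq0$, $\chi\in I$ and $V<r$ has its first trial accepted and satisfies

$$\chi_+\in\operatorname{int}I,\qquad-\gamma\le\frac{P_+}P<0,\qquad\|x_+-x\|+\|u_+-u\|\le4|P|.$$

We also require $\|\nabla\tilde F(x)\|\ge1/2$ for $\|x\|\le r$.

These inequalities give $V_+\le V$, so they hold at all later steps. The step lengths $|P|$ decrease geometrically. Hence the iterates converge in the disc $\|x\|\le r$, which contains no stationary point.

Finally, $e_1^Tu>1-r>\gamma$ throughout. The increments $-P\,e_1^Tu$ of the first coordinate therefore alternate in sign and decrease in absolute value. The first increment is negative, so all their partial sums are negative. □

**Theorem 4.** *Let $1/4<\theta<1/2$, $\tau>0$ and $\delta,\rho\in(0,1)$. There are a polynomial $f$ on $\mathbb R^2$ with bounded level sets and a nonempty open set $U$ with the following property. For every $x_0\in U$, the plain Algorithm 1 with parameter (4) and $\tau_k\equiv\tau$ accepts every first trial and converges to a nonstationary point. The same holds for every function sufficiently close to $f$ in $C^3$ on the unit disc.*

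*Proof.* The iterates for the pair $(f,\tau)$ equal those for $(\tau f,1)$, so we may take $\tau=1$. We must arrange that the initial steepest descent step leads to a state satisfying (25).

Put $c_*=(\chi_*-2+h)/(2h)$. For small $\epsilon>0$, define

$$\bar x_1=(c_*\epsilon,\,-hc_*^2\epsilon^2),\qquad\bar g_0=(\epsilon,0),\qquad\bar x_0=\bar x_1+\bar g_0.$$

Let $D$ be the closed disc of radius $\epsilon/2$ about $\bar x_0$. Using a cutoff function, choose a smooth $\hat f$ that equals $F$ outside $D$ and satisfies

$$\hat f(\bar x_0)=F(\bar x_1)+1,\qquad\nabla\hat f(\bar x_0)=\bar g_0.$$

Start the algorithm for $\hat f$ at $\bar x_0$. Its first trial point is $\bar x_1$, and (14) holds strictly. We have $g_1=(0,1+c_*\epsilon)$, $g_1^Td_0=0$ and $d_0^Ty_0=\epsilon^2$. Hence $\beta_1=\|g_1\|^2/\epsilon^2$, and $d_1$ is parallel to $(1+c_*\epsilon,\epsilon)$. Taking $u$ to be the normalization of this vector, we find

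$$P=\epsilon+O(\epsilon^2),\qquad Q=(2hc_*+2)\epsilon+O(\epsilon^2),\qquad\chi=\chi_*+O(\epsilon),\qquad V=O(\epsilon).$$

Fix $\epsilon$ so small that (25) holds and $D$ lies inside the unit disc.

Now let $f$ be close to $\hat f$ in $C^3$, let $x_0$ be close to $\bar x_0$, and put $\tilde F=F+(f-\hat f)$. Then $\tilde F=f$ outside $D$. By continuity, there are open neighbourhoods $\mathcal N$ of $\hat f$ and $U$ of $\bar x_0$ such that, for all $f\in\mathcal N$ and $x_0\in U$:

- $\|\tilde F-F\|_{C^3}<r$;
- the first trial is accepted;
- the resulting state satisfies (25);
- the first coordinate of $x_1$ is less than $(c_*+1/4)\epsilon$.

Every point of $D$ has first coordinate at least $(c_*+1/2)\epsilon$. By Lemma 4, the run for $\tilde F$ from this state stays away from $D$. It is therefore also the run for $f$, and it converges to a nonstationary point of $f$.

Finally, polynomials are dense in $C^3$ on the unit disc, so $\mathcal N$ contains one. Add $(\|x\|^2/2)^J$ to it. For large $J$, the sum still lies in $\mathcal N$ and has bounded level sets. Since $\mathcal N$ is open, the last assertion follows as well. □

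The polynomial in Theorem 4 is analytic and satisfies Assumption 1. The runs satisfy (6), (14), $p_k\to0$ and $\|s_k\|\to0$. Thus the constant $1/2$ cannot be lowered in Theorem 2 or in the bound (22).

## 5. Conclusion

Sufficient descent and global convergence have different thresholds in the DL family. The usual safeguard $\theta>1/4$ gives descent, but for $\theta<1/2$ the plain Armijo method can fail on an open set of problems. For $\theta>1/2$, which includes the Hager–Zhang and Dai–Kou formulas, it converges under Assumption 1 without convexity, truncation or a curvature condition.

Three questions are not settled here:

- the behaviour at $\theta=1/2$;
- whether the exponents in (22) and (23) are optimal;
- whether a more elaborate monotone line search can secure convergence when $\theta<1/2$.
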